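# The Information Cost of Rumor Propagation in Time-Varying Networks with Two-Way Links

Claude

*Autonomous unpublished manuscript*

***Abstract*— Distributed data fusion rules discard information in order to avoid counting it twice. This paper determines, up to constant factors, how much must be discarded when messages are short and future links are unknown. Suppose that $n$ sensors hold i.i.d. finite-valued measurements, messages have $b\ge C\log n$ bits, and every sensor can reach every other within each period. We give an algorithm which, after $k\le\sqrt{n/b}$ periods, provides each sensor with the exact posterior of order $kb\log(en/b)$ distinct measurements, with high probability. We prove that no protocol does better in the worst case, provided that the network contains polynomially many relays and the period is at least of order $\log^2N$, where $N$ is the total number of sensors. The converse holds even when every link is a two-way conversation between two labeled sensors with unlimited memory. If all $N$ sensors take a Bernoulli measurement at every step, coming within a constant factor of the centralized mean squared error requires $\tilde\Omega((N/b^3)^{1/4})$ such periods in the worst case. Two periods suffice with unrestricted messages.**

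***Index Terms*— Distributed Data Fusion, Rumor Propagation, Time-Varying Networks, Fundamental Limits**

## I. Introduction

A mobile sensor network seldom knows its future links. A measurement may therefore reach a sensor along several routes, each time mixed with different data. Counting it repeatedly, known as *rumor propagation*, produces overconfident estimates [2]. Channel filters remove the repetition on a fixed tree [3]. On ad hoc networks, the usual remedy is a conservative rule such as covariance intersection [4] or the Weighted Exponential Product (WEP).

Li, Zhou and Zhang [1] study the consistency of WEP fusion on periodically connected networks. They stress that the rule needs no record of past exchanges, and that it loses information in return. This raises the question of how much of the loss belongs to the WEP rule, and how much is forced on every method that cannot transmit the history of its data.

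Existing results do not settle this question. Duplicate-insensitive summaries [5] work on any topology, but the samples they deliver must fit in a message. Weighted averaging has been compared with optimal estimation on meeting patterns that keep the inputs independent [6]. The limits in [7] and [8] come from link capacities and propagation delay. Kuhn and Oshman [9] prove that precise counting is slow on directed networks of diameter two, where a sender does not know who hears it. Chen et al. [10] prove lower bounds for summation when nodes crash. Inference does not require a precise sum, however, since half of the data already gives the optimal order of accuracy.

Two-way links appear to offer a way out. Partners can identify each other, acknowledge receipt, and hand over data without copying it. On a static undirected graph they can build a spanning tree and lose nothing.

This paper shows that two-way links do not improve the worst-case order of information when the topology varies. It makes three contributions.

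1. We give an algorithm that fuses order $kb\log(en/kb)$ of $n$ finite-valued measurements in $k\le n/b$ periods, for $b\ge C\log n$. It never counts a measurement twice and needs only anonymous one-way broadcasts.
2. We show that no protocol guarantees more than order $kb\log(en/b)$ measurements' worth of information, even with pairwise two-way links. This requires order $kn^2\log n$ relays and a period of order $\log^2N$. The bounds match for $k\le\sqrt{n/b}$.
3. We show that a polynomial loss remains when all sensors are identical and take a Bernoulli measurement at every step.

For example, with messages of order $\log n$ bits, the best guarantee for one period is of order $\log^2n$ measurements, although all $n$ could have reached every sensor. We are not aware of an earlier limit of this kind for failure-free two-way networks.

Several ingredients are borrowed. The algorithm uses geometric keys as in [11], and the fact that a sketch of size $m$ changes about $m\log(n/m)$ times [12], [13]. Lemma V.1 is a Hellinger form of the stability of compressive maps due to Drucker [14] and Dell [15]. Lemma V.2 is in the spirit of distributed data processing inequalities [16]. The main new element is a network in which these lemmas can be applied at every scale and in every period, although sensors answer each other and remember everything.

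## II. Background on Bayesian Data Fusion

### A. Measurement Model

There are $N$ sensors and an unknown parameter in a finite set $\Theta$ with at least two elements. The prior is uniform. Sensors $1,\dots,n$ are *sources*, and the others are relays without measurements. Section VI removes this distinction.

**Assumption II.1** (Independent sources)**.** *Source $i$ initially holds a measurement $z^i$ in a finite alphabet of size $q$. Given $\theta$, the measurements are independent with common law $p_\theta$. The laws $p_\theta$ are distinct and strictly positive.*

We also consider the *Bernoulli model*, in which $z^i\in\{0,1\}$ has mean $\theta\in[1/4,3/4]$.

### B. Centralized Bayesian Data Fusion

The posterior based on a set $\mathcal M$ of sources is
$$\pi_{\mathcal M}(\theta)\propto\prod_{i\in\mathcal M}p_\theta(z^i).\tag{1}$$
It depends only on the histogram of these measurements, and it satisfies
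$$\mathbb E_\theta\frac{\pi_{\mathcal M}(\theta')}{\pi_{\mathcal M}(\theta)}=1,\qquad \mathbb E_\theta\ln\frac{\pi_{\mathcal M}(\theta)}{\pi_{\mathcal M}(\theta')}=|\mathcal M|\,D_{\rm KL}(p_\theta\|p_{\theta'}).\tag{2}$$
A fusion center uses all $n$ sources.

### C. Distributed Bayesian Data Fusion

The WEP rule takes weighted geometric means of neighboring beliefs. With weights determined by the topology, each belief is proportional to $\prod_ip_\theta(z^i)^{w_i}$, where $w_i\ge0$ and $\sum_iw_i\le1$. By Jensen's inequality, the first expectation in (2) is then at most one. In the second, $|\mathcal M|$ is replaced by $\sum_iw_i\le1$. We use these two properties to define safety and information for arbitrary protocols.

## III. Problem Formulation

**Dynamic Network:** A network is a sequence of graphs on the $N$ sensors. It is fixed in advance and unknown to them. Time is divided into periods of $T$ steps.

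**Definition III.1** (Admissible Network)**.** *A network is **admissible** if, within each period, every sensor has a path to every other sensor whose links occur at increasing times.*

An admissible network is periodically connected in the sense of [1], with period $2T$. We consider two classes.

- In a *broadcast network*, each graph is an arbitrary directed graph. Each sensor emits one $b$-bit message per step.
- In a *pairwise network*, each graph is a matching. Matched sensors exchange $b$ bits in each direction, one at a time, and each bit may depend on those already received.

A *protocol* assigns a program to each sensor. Programs may use sensor labels, a common clock, shared and private coins, unlimited memory, and all the parameters above. A sensor's *view* consists of its measurements, its coins, and the bits it has received together with their times.

**Information Yield:** Let $\pi^i$ be the strictly positive belief of sensor $i$ after $k$ periods.

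**Definition III.2** (Conservative Protocol and Yield)**.** *A protocol is **conservative** if $\mathbb E_\theta[\pi^i(\theta')/\pi^i(\theta)]\le1$ for all $i,\theta,\theta'$ and all admissible networks in the class. Its **yield** is the minimum of*
$$\frac{\mathbb E_\theta\ln[\pi^i(\theta)/\pi^i(\theta')]}{D_{\rm KL}(p_\theta\|p_{\theta'})}$$
*over these networks, all sensors $i$, and all $\theta\ne\theta'$.*

Conservativeness says that the reported odds against the truth are e-values [17]. Other definitions are discussed in [18]. The centralized posterior has yield $n$, and the WEP rule has yield at most one.

**Problem Statement:**

**Problem 1.** *Find the supremum $Y^*$ of the yield over conservative protocols. In the Bernoulli model, find the infimum $R^*$ over all protocols of the mean squared error after $k$ periods, maximized over $\theta$, sensors and admissible networks.*

## IV. Distributed Bayesian Data Fusion without Double Counting

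### A. Random Keys

Let $m=\lfloor b/(22+12\log_2q)\rfloor$ and $K=\lceil m\ln n\rceil+m$. Each source independently draws a key $\kappa_i\in\{0,\dots,K\}$ with
$$\mathbb P(\kappa_i\ge x)=e^{-x/m},\qquad x=0,\dots,K.$$
For a set $\mathcal K$ of keys and an integer $\tau\ge0$, define
$$\operatorname{cost}(\mathcal K,\tau)=\sum_{x\in\mathcal K,\ x\ge\tau}\Big(1+\frac{x-\tau}{m}\Big).$$
Let $\tau(\mathcal K)$ be the least $\tau$ with cost at most $6m$. Enlarging $\mathcal K$ cannot decrease $\tau(\mathcal K)$.

A *summary* consists of a threshold $\tau\le K$, a list of key–measurement pairs, and a histogram $H$ of at most $n$ measurements. The listed keys are distinct, at least $\tau$, and of total cost at most $6m$.

**Lemma IV.1.** *If $C_0\ln n\le b\le n$ for a sufficiently large $C_0=C_0(q)$, a summary fits in $b$ bits.*

*Proof.* For a given $\tau$, the number of possible key sets is at most
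$$e^{6m}\prod_{x\ge0}(1+e^{-1-x/m})\le e^{6m+(m+1)/e}\le e^{7m}.$$
Each has at most $6m$ elements. Up to rounding, the list therefore takes $m(11+6\log_2q)\le b/2$ bits. The threshold and histogram take $O(q\ln n)$ bits. □

### B. The Fusion Algorithm

Two summaries $u$ and $v$ are merged in two steps.

(i) **Fusion Step.** Add to $H_u$ every measurement on the list of $v$ whose key is at least $\tau_u$ and is absent from the list of $u$. Form a second candidate with $u$ and $v$ interchanged. Keep the candidate with the larger total count, choosing the first in a tie.

(ii) **Pruning Step.** Unite the lists, keeping the entry of $u$ for any repeated key. Choose the least $\tau\ge\max(\tau_u,\tau_v)$ for which the cost is at most $6m$. Delete the entries below $\tau$.

**Algorithm 1: Fusion without Double Counting**

> Each source draws its key and an independent uniform period in $\{1,\dots,k\}$.
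>
> In each period, every sensor does the following.
> 1. If it is a source assigned to this period, it starts with threshold $\tau(\{\kappa_i\})$, list $\{(\kappa_i,z^i)\}$, and the histogram of $z^i$. Otherwise it starts with the empty summary and threshold zero.
> 2. At each step it sends its summary and merges those it receives, one at a time in a data-independent order.
> 3. At the end of the period it stores its histogram.
>
> After $k$ periods, each sensor adds its stored histograms and outputs (1).

The *ancestry* $S$ of a summary is the set of sources whose initial summaries have entered it through merges. Write $\kappa(S)$ for their set of keys.

**Lemma IV.2.** *A summary with ancestry $S$ has threshold $\tau(\kappa(S))$, and it lists exactly the keys of $\kappa(S)$ at or above that threshold. Its histogram is that of a set $\mathcal M\subseteq S$, with each source counted once. The set $\mathcal M$ is independent of the measurements.*

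*Proof.* We use induction on the merges. By monotonicity, the threshold of the united ancestry is at least $\max(\tau_u,\tau_v)$. Both lists are complete from that value upward, so pruning gives the stated threshold and list.

A key that is at least $\tau_u$ and absent from the list of $u$ belongs to no source in $S_u$. Hence every measurement added to $H_u$ is new, and the same holds for $H_v$. No decision uses the measurement values. □

*Remark 1.* Different periods use disjoint sets of sources. The output is therefore the exact posterior of a data-independent subsample, and the algorithm is conservative by (2).

*Remark 2.* The list serves to certify that a measurement is new. A measurement can remain in the histogram after its key has been pruned. This produces the logarithmic gain over forwarding a sample.

## V. Information Analysis

The converse relies on two lemmas about the squared Hellinger distance
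$$h^2(P,Q)=\tfrac12\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2.$$
Recall that $h$ is a metric and that $D_{\rm KL}\ge2h^2$.

**Lemma V.1** (Masking)**.** *Let $f$ map the subsets of a finite set $W$ to $\{0,1\}^b$, and let $\xi$ be a uniformly random subset of $W$. For $A\subseteq W$ and $a\notin A$, let $Q_A$ be the law of $f(\xi\cap A)$ and $Q_{A,a}$ the law of $f((\xi\cap A)\cup\{a\})$. If $A$ contains each element independently with probability $\rho>0$, then*
$$\mathbb E\sum_{a\in W\setminus A}h^2(Q_{A,a},Q_A)\le\frac{2b}{\rho}.$$

*Proof.* Fix $U\subseteq W$. Put $O=f(\xi\cap U)$, and let $\xi_a$ indicate that $a\in\xi$. The indicators are independent, so their mutual informations with $O$ satisfy
$$\sum_{a\in U}I(\xi_a;O)\le b\ln2.$$
Given $\xi_a=1$ or $0$, the law of $O$ is $Q_1=Q_{U\setminus a,a}$ or $Q_0=Q_{U\setminus a}$, respectively. With $\bar Q=(Q_0+Q_1)/2$,
$$I(\xi_a;O)\ge h^2(Q_1,\bar Q)+h^2(Q_0,\bar Q)\ge\tfrac12h^2(Q_1,Q_0).$$
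Thus $\sum_{a\in U}h^2(Q_{U\setminus a,a},Q_{U\setminus a})\le2b$ for every $U$. To conclude, substitute $U=A\cup\{a\}$ and use $\mathbb P(A=U\setminus a)=\frac{1-\rho}{\rho}\mathbb P(A=U)$. □

**Lemma V.2** (Contraction)**.** *Let $\mu,\mu'$ be laws of a finite-valued variable $\eta$ with $e^{-\Delta}\mu\le\mu'\le e^\Delta\mu$. Put $\gamma=e^\Delta(e^\Delta-1)^2$. Let $P,P'$ be the corresponding output laws of a channel $\eta\mapsto Q_\eta$. Then, for every law $Q$,*
$$D_{\rm KL}(P\|P')\le\gamma\min\{1,\ 16\,\mathbb E_\mu h^2(Q_\eta,Q)\}.$$

*Proof.* Since $P'\ge e^{-\Delta}P$,
$$D_{\rm KL}(P\|P')\le\sum_y\frac{(P'-P)^2}{P'}\le e^\Delta\sum_y\frac{(P'-P)^2}{P}.\tag{3}$$
The function $\phi=\mu'/\mu-1$ has $\mu$-mean zero and satisfies $|\phi|\le e^\Delta-1$. Hence $|P'-P|\le(e^\Delta-1)P$, which gives the first bound.

For the second, let $\eta,\tilde\eta$ be independent with law $\mu$. At each $y$,
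$$|P'-P|=\big|\mathbb E[\phi(\eta)(Q_\eta-Q_{\tilde\eta})]\big|\le(e^\Delta-1)\,\mathbb E|Q_\eta-Q_{\tilde\eta}|.$$
By the Cauchy–Schwarz inequality,
$$\big(\mathbb E|Q_\eta-Q_{\tilde\eta}|\big)^2\le4P\,\mathbb E\big(\sqrt{Q_\eta}-\sqrt{Q_{\tilde\eta}}\big)^2\le8P\,\mathbb E\big(\sqrt{Q_\eta}-\sqrt Q\big)^2.$$
Substitution into (3) completes the proof. □

We now construct the unfavorable networks. The statement allows groups of sensors in place of single sources, for use in Section VI.

**Proposition V.3.** *Let $n\ge2$, $1\le b\le n$ and $T\ge3\lceil\log_2N\rceil^2$. Partition the sensors into $n$ nonempty **teams** and a **reserve** of at least $6kn^2\log_2n$ sensors. Call one reserve sensor the **hub**.*

*Let $Z_0$ be the initial data of the reserve and $Z_i$ those of team $i$. Assume that $Z_0,\dots,Z_n$ are finite-valued and independent under each of two laws $P,P'$. For $i\ge1$, assume that the two laws of $Z_i$ have the same support, and that their log-likelihood ratio ranges over an interval of length at most $\Delta$.*

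*Then there is a distribution over admissible pairwise networks, independent of the protocol and the data, such that for every protocol the hub's view after $k$ periods satisfies*
$$D_{\rm KL}(P_{\rm view}\|P'_{\rm view})\le D_{\rm KL}(P_{Z_0}\|P'_{Z_0})+100\,\gamma\,kb\ln\frac{en}{b},\tag{4}$$
*where $\gamma=e^\Delta(e^\Delta-1)^2$.*

In the construction, a team's message is repeatedly mixed with a random selection of messages that have already been disclosed. The sensors doing the mixing cannot tell which input is the new one. After a mixing stage, twice as many messages can be disclosed at the same information cost.

*Proof.* The proof has three steps.

**(Step 1). The network.** Put $g=\lceil\log_2N\rceil$. To *gather* a set of sensors at one of its members, repeatedly match the remaining sensors in a fixed order and retain one from each pair, until only that member remains. To *spread*, use the same links in reverse order. Each operation is padded to exactly $g$ steps.

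Give each team a leader, and set
$$L=\lceil\log_2(n/b)\rceil,\qquad\rho_s=\min\{1,2^sb/n\},\quad s=0,\dots,L.$$
For each period, designate $n$ *messengers* and $L+1$ *arrays* in the reserve. No sensor is designated twice, and the hub is not designated. Array $s$ consists of sensors $(s,a,j)$ with $1\le a\le n$ and $0\le j\le n$. We call $(s,a,0)$ the *root* of row $a$. Including the hub, this takes at most $k(L+2)n(n+1)\le6kn^2\log_2n$ sensors.

A period opens by gathering each team at its leader and the reserve at the hub. Team $i$ then occupies row $i$ of array $0$, with its leader as its *speaker*. For $s=0,\dots,L$, let $W_s$ be the set of occupied rows of array $s$, and proceed as follows.

(a) For each $a\in W_s$, the speaker of the occupying team meets the root of row $a$. Let $y_a\in\{0,1\}^b$ be the bits that the root receives. The root then spreads along its row.

(b) Draw $A_s\subseteq W_s$ by including each row independently with probability $\rho_s$. The teams occupying these rows *exit* and visit no further array in this period. At $s=L$, all remaining teams exit.

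(c) If $s<L$, draw a uniform shift $u_s$ modulo $n$. The team in row $a\in W_s\setminus A_s$ is assigned column $j=a+u_s\in\{1,\dots,n\}$. Draw for it an independent uniform subset $\xi\subseteq\{1,\dots,n\}$, and gather the sensors
$$\{(s,a',j):a'\in(\xi\cap A_s)\cup\{a\}\}$$
at the one with the least row index. That sensor becomes the team's speaker, and the team occupies row $j$ of array $s+1$.

(d) This team permanently absorbs all of row $a$. It also absorbs every sensor $(s,a',j)$ with $a'\in A_s$, whether or not $a'\in\xi$. Sensors absorbed by no team remain in the reserve.

The period closes by gathering the reserve at the hub and spreading from the hub. Messenger $i$ then meets leader $i$ and permanently joins team $i$. Finally, each leader spreads within its team.

Different teams use different rows and different columns, so every graph is a matching. Since $L+3\le g$, the number of steps is at most
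$$4g+1+(L+1)(2g+1)\le3g^2.$$
Any remaining steps are idle.

Every sensor that starts the period in the reserve reaches the hub in the opening gather. Every team member reaches its leader, then the successive roots visited by the team, and then the hub, because the root at which the team exits stays in the reserve. The hub afterwards reaches everyone. Thus the network is admissible.

**(Step 2). A record that determines the hub's view.** Condition on all coins of the protocol. This suffices because they have the same law under $P$ and $P'$.

Let $\omega_i$ consist of $Z_i$ and all the subsets $\xi$ of team $i$, drawn in advance for every period and array. Define a *record* that begins with $Z_0$. For each period and array in turn, it lists $A_s$, then the words $y_a$ for $a\in A_s$, and then $u_s$ if $s<L$. Each team contributes exactly one word per period. Team membership is determined by the record.

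We claim that, after each array and at the end of each period:

- the view of each reserve sensor is a function of the record;
- the view of each member of team $i$ is a function of the record and $\omega_i$.

Contacts within the reserve or within a team preserve these properties. After (a), the views in row $a$ are determined by the earlier record and $y_a$. The word $y_a$ is itself determined by that record and the occupying team's $\omega_i$.

If $a\in A_s$, then $y_a$ is recorded. Otherwise the whole row joins the team. All sensors whose contacts depend on $\xi$ join that team in (d), except the next root, which observes only the next word. A messenger joins the team that it meets. The claim follows by induction.

It therefore suffices to bound the divergence between the two laws of the record. Each recorded word is a function of the preceding record and a single $\omega_i$. Hence fixing an initial segment of the record imposes separate constraints $\omega_i\in\Omega_i$. Conditionally on that segment, the $\omega_i$ remain independent.

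The conditional likelihood ratio of $\omega_i$ is its original ratio divided by the average of that ratio over $\Omega_i$. It therefore lies in $[e^{-\Delta},e^\Delta]$.

**(Step 3). The information in the record.** Apply the chain rule for relative entropy. The first entry contributes $D_{\rm KL}(P_{Z_0}\|P'_{Z_0})$. The entries $A_s$ and $u_s$ contribute nothing. Fix a period, and take all expectations under $P$.

By Lemma V.2, a word recorded at array $0$ contributes at most $\gamma$. The expected number of these words is $n\rho_0=b$.

Now consider the words recorded at array $s+1$. For a column $j$ and a nonempty set $S\subseteq W_s$, suppose that the sensors $\{(s,a,j):a\in S\}$ were gathered as in (c) and their speaker met the root $(s+1,j,0)$. Let $f_j(S)$ be the word that this root would receive, and let $f_j(\emptyset)$ be the zero word.

The value $f_j(S)$ depends only on $S$, the record at the start of the period, and the words $(y_a)_{a\in S}$ of array $s$. In particular, **the functions $f_j$ are determined before $A_s$ and $u_s$ are drawn.** Let $Q^j_A$ and $Q^j_{A,a}$ be the laws of Lemma V.1 for $f_j$. For $a\in W_s\setminus A_s$, put
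$$\ell_a=h^2\big(Q^{a+u_s}_{A_s,a},\,Q^{a+u_s}_{A_s}\big).$$
For each $a$, the column $a+u_s$ is uniform and independent of $A_s$. Conditioning on the functions $f_j$ and applying Lemma V.1 gives
$$\mathbb E\sum_{a\in W_s\setminus A_s}\ell_a=\frac1n\sum_{j=1}^n\mathbb E\sum_{a\in W_s\setminus A_s}h^2(Q^j_{A_s,a},Q^j_{A_s})\le\frac{2b}{\rho_s}.\tag{5}$$

Suppose that team $i$ occupies row $a$ of array $s$ and exits at array $s+1$. Condition on the record just before its word. Write $\omega_i=(\eta,\xi)$, where $\xi$ is the subset used at array $s$ in this period. This subset has influenced no earlier entry, so it is still uniform and independent of $\eta$ under both laws.

Given $\eta$, the new word has law $Q^{a+u_s}_{A_s,a}$. The comparison law $Q^{a+u_s}_{A_s}$ involves only recorded words, so it does not depend on $\eta$. By Step 2 and Lemma V.2, the conditional divergence of the new word is at most
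$$16\gamma\,\mathbb E[\ell_a\mid\text{preceding record}].$$

The exit event is determined by the preceding record. Given everything before $A_{s+1}$ is drawn, including $\ell_a$, it has probability $\rho_{s+1}\le2\rho_s$. By (5), array $s+1$ therefore contributes at most
$$16\gamma\,\rho_{s+1}\,\frac{2b}{\rho_s}\le64\gamma b.$$
One period contributes at most $\gamma b(1+64L)\le100\gamma b\ln(en/b)$. Summing over the $k$ periods proves (4). □

We can now answer Problem 1.

**Theorem V.4** (Information Cost of Rumor Propagation)**.** *There are positive constants $c,C,C_0$, depending only on the measurement model, with the following property. Suppose that $n\ge2$ and*
$$b\ge C_0\ln n,\qquad 1\le k\le n/b,\qquad N\ge7kn^2\log_2n,\qquad T\ge3\lceil\log_2N\rceil^2.$$
*Then, for both broadcast networks and pairwise networks,*
$$c\,kb\ln\frac{en}{kb}\ \le\ Y^*\ \le\ C\,kb\ln\frac{en}{b}.\tag{6}$$
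*In the Bernoulli model, $1/R^*$ satisfies the same bounds. In particular, for $k\le\sqrt{n/b}$, both $Y^*$ and $1/R^*$ are $\Theta(kb\ln(en/b))$. Algorithm 1 attains the lower bounds without the conditions on $N$ and $T$.*

*Proof.* The proof has two steps.

**(Step 1). Achievability.** Fix a network, a sensor and a period. The number $n'$ of sources assigned to this period is binomial with mean $n/k\ge22m$. Hence $n'\ge n/(2k)$, except with probability at most $e^{-m}$. Condition on such an assignment. By admissibility, the ancestry of the sensor's final summary contains all $n'$ sources.

Trace this summary backward, choosing at each merge the input with the larger ancestry. This gives a chain that starts from one source and along which the ancestry at most doubles at each merge. The chain does not depend on the keys.

For $0\le j\le J=\lfloor\log_{128}(n'/m)\rfloor$, let *checkpoint $j$* be the first summary on the chain whose ancestry $S_j$ has at least $128^jm$ elements. Put $S_{-1}=\emptyset$. Then $|S_{j-1}|\le|S_j|/64$.

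Consider a key $x\in\kappa(S_j)\setminus\kappa(S_{j-1})$ with $x\ge\tau(\kappa(S_j))$. Unless it is the initial key, it first enters the chain's ancestry at some merge. Both inputs of that merge have threshold at most $x$. By Lemma IV.2, the other input lists $x$ and the chain's input does not. The candidate histogram built on the chain's input therefore gains a measurement for $x$.

The larger candidate is always kept, and the initial key is counted at the start. Consequently, the count grows between checkpoints $j-1$ and $j$ by at least the number of these keys.

Let $x_j=\lceil m\ln(|S_j|/m)\rceil$, so that $|S_j|e^{-x_j/m}\le m$. We use three estimates.

(i) *The threshold is at most $x_j$.* Put
$$X_i=\mathbf 1\{\kappa_i\ge x_j\}\big(1+(\kappa_i-x_j)/m\big).$$
Given $\kappa_i\ge x_j$, the variable $(\kappa_i-x_j)/m$ is stochastically dominated by a unit exponential. Hence $\mathbb Ee^{X_i/2}\le1+(2\sqrt e-1)e^{-x_j/m}$, and
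$$\mathbb P\big(\tau(\kappa(S_j))>x_j\big)\le\mathbb P\Big(\sum_{i\in S_j}X_i>6m\Big)\le e^{-0.7m}.$$

(ii) *Many keys above $x_j$ occur.* Each integer $x\in[x_j,x_j+m)$ is below $K$ and satisfies $|S_j|\,\mathbb P(\kappa_i=x)\ge1/(2e)$. It therefore belongs to $\kappa(S_j)$ with probability at least $1/6$. Occupancy indicators are negatively associated, so Chernoff bounds apply to their sum [19]. At least $m/12$ of these keys occur, except with probability at most $e^{-m/48}$.

(iii) *Few of them are old.* The number of sources in $S_{j-1}$ with key at least $x_j$ is binomial with mean at most $m/64$. It is at most $m/32$, except with probability at most $e^{-m/192}$.

When all three estimates hold, the count grows by at least $m/12-m/32>m/20$. Moreover, $J+1\ge\frac15\ln(en/kb)$. A union bound over checkpoints and periods shows that the final set of counted sources satisfies
$$|\mathcal M|\ge\frac{km}{100}\ln\frac{en}{kb},\tag{7}$$
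except with probability at most $4n^2e^{-m/192}$. For large $C_0$, this probability is at most $n^{-2}$.

By Remark 1 and (2), the ratio in Definition III.2 equals $\mathbb E|\mathcal M|$. This proves the lower bound on $Y^*$.

In the Bernoulli model, use the sample mean over $\mathcal M$, or $1/2$ if $\mathcal M$ is empty. Its mean squared error is at most $n^{-2}$ plus the reciprocal of the right side of (7). Since $kb\ln(en/kb)\le n$, the lower bound on $1/R^*$ follows.

**(Step 2). Converse.** A broadcast protocol run on matchings is a pairwise protocol, so it suffices to treat the pairwise class. Apply Proposition V.3 with each source as a team and the relays as the reserve.

Fix $\theta\ne\theta'$ and a conservative protocol. Let $F=\ln[\pi(\theta)/\pi(\theta')]$, where $\pi$ is the hub's belief. We have $\mathbb E_{\theta'}e^F\le1$ on every admissible network, and hence on the random network. The variational inequality for relative entropy and (4) give
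$$\mathbb E_\theta F\le D_{\rm KL}(P_{\theta,\rm view}\|P_{\theta',\rm view})+\ln\mathbb E_{\theta'}e^F\le100\gamma kb\ln\frac{en}{b}.$$
Here $\gamma$ depends only on $p_\theta$ and $p_{\theta'}$. Some fixed network has $\mathbb E_\theta F$ no larger than this average. This proves the upper bound on $Y^*$.

For the Bernoulli model we use Le Cam's two-point bound [20]. If two parameters differ by $\delta$ and their observation laws have total variation distance at most $1/2$, every estimator has mean squared error at least $\delta^2/16$ at one of them.

Take $\theta=1/2$ and $\theta'=1/2+\delta$ with $\delta\le1/4$. Then $e^\Delta=(1+2\delta)/(1-2\delta)$ and $\gamma\le192\delta^2$. Choose $\delta^2$ to be a small constant divided by $kb\ln(en/b)$, so that the right side of (4) is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The error is therefore at least $\delta^2/16$ on the random network, and hence on some fixed network.

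Finally, $k\le\sqrt{n/b}$ implies $\ln(en/kb)\ge\frac12\ln(en/b)$. □

*Remark 3.* The networks of Proposition V.3 have ample capacity. If the links were known in advance, each sensor could forward its histogram along one chosen route to the hub. All $n$ measurements would arrive in one period using $O(q\log n)$ bits per message, and a second period would distribute the result.

*Remark 4.* The proof of Proposition V.3 uses the limit of $b$ bits only at the meetings between speakers and roots. The converse remains true if every other link has unlimited capacity.

## VI. Application to Networks of Identical Sensors

We now let every sensor measure at every step, as in [1]. Each measurement is an independent Bernoulli variable with mean $\theta\in[1/4,3/4]$. After $k$ periods, the centralized mean squared error is of order $1/(NkT)$.

**Theorem VI.1.** *There is an absolute constant $c>0$ with the following property. Let $T\ge3\lceil\log_2N\rceil^2$, and let $n\ge\max(2,b)$ be any integer with $N\ge9kn^3\log_2n$. For every protocol, there are an admissible pairwise network, a sensor and a parameter $\theta$ for which the mean squared error after $k$ periods is at least*
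$$\frac{c\,n}{kb\ln^2(en)}\cdot\frac1{NkT}.\tag{8}$$
*Consequently, guaranteeing an error within a fixed factor of the centralized one requires*
$$k=\Omega\Big(\big(N/(b^3\ln^7N)\big)^{1/4}\Big).$$

*Proof.* Form $n$ teams of $\lfloor N/(n+1)\rfloor$ sensors each. The remaining sensors form the reserve. It has at least $6kn^2\log_2n$ members and is at most twice the size of a team.

Give every sensor all its measurements at the start, which can only help the protocol. Each team then holds the same number $V\le NkT/n$ of measurements. For a small absolute constant $\varepsilon$, compare $\theta=1/2$ with $\theta'=1/2+\delta$, where
$$\delta=\frac{\varepsilon}{\sqrt{Vkb}\,\ln(en)}.$$

Under each parameter, condition every team's data on the event that its number of ones is within $r=2\sqrt{V\ln(8n)}$ of $V/2$. Since $V\delta\le\sqrt V$, Hoeffding's inequality shows that each event fails with probability at most $1/(32n^2)$. The conditioning preserves independence between the groups and changes each joint law by at most $1/32$ in total variation.

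After conditioning, the log-likelihood ratio of a team ranges over an interval of length at most
$$\Delta=2r\ln\frac{1+2\delta}{1-2\delta}\le16r\delta\le\frac{46\,\varepsilon}{\sqrt{kb\ln(en)}}.$$
For small $\varepsilon$ we have $\Delta\le1$, so $\gamma\le9\Delta^2$. The reserve's data have divergence at most $12V\delta^2\le12\varepsilon^2$. Proposition V.3 therefore bounds the divergence between the two laws of the hub's view by $O(\varepsilon^2)$.

Undoing the conditioning and taking $\varepsilon$ small, the total variation distance is at most $1/2$. The two-point bound gives an error of at least $\delta^2/16$, which proves (8).

For the last claim, take $n=\lceil C'kb\ln^2N\rceil$ with $C'$ large compared with the prescribed factor. If $N\ge9kn^3\log_2n$, then (8) contradicts the guarantee. Hence $N<9kn^3\log_2n$, which implies $k^4b^3\ln^7N=\Omega(N)$. □

With unrestricted messages, every sensor knows all measurements of the first $k-1$ periods by the end of period $k$. It is then within a factor of two of the centralized error for every $k\ge2$. With messages of polylogarithmic size, Theorem VI.1 shows that a polynomial number of periods is necessary.

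## VII. Conclusion and Future Work

Under the conditions of Theorem V.4, and for up to $\sqrt{n/b}$ periods, the best guarantee of any fusion protocol is of order $b\log(en/b)$ measurements per period. An anonymous broadcast algorithm attains this order with exact posteriors. Two-way links, sensor labels and unlimited memory do not improve it.

The converse concerns worst-case link sequences and uses a polynomial number of relays. Three questions remain open: the logarithmic gap in (6) as $k$ approaches $n/b$, the optimal exponent in Theorem VI.1, and the degree of link stability that restores centralized performance.
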